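# Localization of Receptive Fields: A Sharp Criterion for Translation-Invariant Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a fully connected neuron trained on translation-invariant data develops a localized receptive field. The inputs are nonlinear Gaussian processes on a ring of $d$ pixels, and the two classes differ in their correlation length. The learner is a ReLU unit trained by online SGD on the squared loss. We prove that for large $d$ the outcome is decided by the sign of one number $\chi$, the fourth cumulant of the positive class summed over all relative positions. If $\chi<0$, every local minimizer is localized, SGD localizes from polynomially many samples, and a layer of $(1+\varepsilon)d\log d$ such units tiles the ring. If $\chi>0$, randomly initialized SGD stays delocalized for superpolynomially many steps. For error-function data with exponential correlations, we show that $\chi<0$ at every gain and correlation length. We also show that the marginal-kurtosis criterion of Lufkin, Saxe and Grant fails in both directions, and that no criterion based on the pixel marginal alone can hold. The dynamics resemble the selection-and-growth mechanism for symmetric multi-index models, in a problem with no planted feature.

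## 1 Introduction

A convolutional layer consists of localized filters repeated across the input. This structure can also appear without being imposed. Ingrosso and Goldt (2022) trained fully connected networks to tell long-range from short-range translation-invariant inputs. On suitably non-Gaussian inputs, hidden units became localized and tiled the input space. On Gaussian inputs with the same covariances they did not.

Lufkin, Saxe and Grant (2024) reproduced localization with a single ReLU unit. From an approximation of the early dynamics and from simulations, they proposed a criterion for weakly dependent, translation-invariant, sign-symmetric data. In high dimension, the unit should localize when the excess kurtosis of a pixel is sufficiently negative, and should not when it is sufficiently positive. To our knowledge, neither the phenomenon nor the criterion has been proved. This leaves the following question.

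> *Which property of translation-invariant data makes a trained neuron localize?*

**Competition between translates.** Waber, Piccolo, Dandi and Krzakala (2026) study a teacher made of the cyclic shifts of one hidden direction. They show that these shifts compete for each student weight. A small fluctuation favors one shift, a superlinear drift amplifies its advantage, and a wide layer covers the whole orbit. Localization has the same form, since the unit must choose one of $d$ equivalent positions. Here, however, there is no teacher direction, and neighboring positions are strongly coupled.

**A sharp criterion.** Let $\chi$ be the sum of the joint cumulants $\kappa(X_0,X_j,X_k,X_l)$ of the positive class over all $j,k,l$. We prove that
$$
\chi<0\ \Longrightarrow\ \text{SGD localizes},\qquad \chi>0\ \Longrightarrow\ \text{SGD stays delocalized}.
$$
The marginal kurtosis is a single term of this sum. We construct data with arbitrarily large kurtosis on which the unit localizes. We also construct data with excess kurtosis arbitrarily close to its minimum, $-2$, on which it does not.

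**Proof mechanism.** We let arcs of the ring compete, measuring each arc by the squared weight it carries. When $\chi<0$, moving weight from one half of the ring to the other destabilizes every slowly varying delocalized critical point. The remaining delocalized critical points are unstable along a flat direction. Sampling noise selects an imbalance, and the drift makes it grow. Subsection 5.1 gives more detail.

## 2 Setting

### 2.1 Data model

Pixels are indexed by $\mathbb Z_d$, with cyclic distance $|i-j|$ and cyclic shift $\Pi$. The label $Y$ is uniform on $\{0,1\}$. Given $Y=y$, the input is
$$
X_j=\psi(Z_j),\qquad Z\sim\mathcal N(0,\Lambda_y),\qquad(\Lambda_y)_{ij}=r_y(|i-j|).
$$
We write $\mathbb E_y$ for expectation in class $y$, and $\Sigma_y=\mathbb E_y XX^\top$. The same recipe defines a stationary process on $\mathbb Z$, with spectral density $f_y(\omega)=\sum_{h\in\mathbb Z}\mathbb E_y[X_0X_h]\cos\omega h$. The letter $\xi$ denotes a standard normal variable. The functions $\psi,r_0,r_1$ do not depend on $d$.

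**Assumption 1 (Pixel nonlinearity).** The function $\psi$ is odd, smooth and bounded, and each of its derivatives is bounded. Moreover $\mathbb P(|\psi'(\xi)|\le\varepsilon)\le C\varepsilon^c$ for some $c,C>0$ and all $\varepsilon>0$.

Examples are $\operatorname{erf}(gz)$ with any gain $g>0$, and nonzero odd trigonometric polynomials.

**Assumption 2 (Correlations).** Each $r_y:\mathbb Z\to\mathbb R$ is even, decays exponentially, has $r_y(0)=1$, and has a strictly positive Fourier series. Class 1 has the longer correlations, in the sense that for some $c>0$,
$$
\frac{f_1(\omega)}{f_1(0)}\le\frac{f_0(\omega)}{f_0(0)}-c\,\omega^2,\qquad|\omega|\le\pi.\tag{2.1}
$$

**Definition 2.1 (Summed fourth cumulant).** For the class-1 process on $\mathbb Z$, set
$$
\chi=\sum_{j,k,l\in\mathbb Z}\kappa(X_0,X_j,X_k,X_l).
$$

The sum converges absolutely by Lemma 6.1.

### 2.2 Learning procedure

The sample loss is $2\big(Y-\operatorname{ReLU}\langle w,X\rangle\big)^2$. By sign symmetry its mean is $1+F(w)$, where
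$$
F(w)=\tfrac12w^\top Aw-\mathbb E_1|\langle w,X\rangle|,\qquad A=\Sigma_0+\Sigma_1.
$$

**Online SGD.** The initial weight $w_0$ is uniform on the unit sphere, and each step uses a fresh sample:
$$
w_{t+1}=w_t-\eta G_t,\qquad G_t=4\big(\langle w_t,X^{(t)}\rangle-Y^{(t)}\big)\mathbf 1\{\langle w_t,X^{(t)}\rangle>0\}\,X^{(t)}.
$$
Since $\psi'\ne0$ almost everywhere, $\langle v,X\rangle$ has no atoms when $v\neq0$. Hence $F$ is differentiable away from the origin, the iterates are almost surely nonzero, and $\mathbb E[G_t\mid w_t]=\nabla F(w_t)$.

**Definition 2.2 (Localization).** The inverse participation ratio is $\operatorname{IPR}(w)=\|w\|_4^4/\|w\|^4$. A weight is *localized at level $\rho$* if $\operatorname{IPR}(w)>\rho$.

The IPR is the statistic used in the works cited above. At initialization it is of order $1/d$. A weight localized at level $\rho$ has more than a fraction $\rho$ of its squared norm on one pixel.

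## 3 Main results

Throughout, $d$ is sufficiently large and
$$
\eta=d^{-\nu}\quad\text{for a fixed }\nu\ge40.
$$
Constants $c,C>0$ may depend on $\psi,r_0,r_1$, but not on $d$.

### 3.1 The localization dichotomy

**Theorem 3.1 (Sharp criterion).** Suppose that Assumptions 1 and 2 hold.

1. If $\chi<0$, there is $\rho>0$, independent of $d$, such that every local minimizer of $F$ is localized at level $\rho$. Moreover, for every $n\ge\eta^{-2}$,
$$
\frac1n\sum_{t<n}\mathbb P\big(\operatorname{IPR}(w_t)\le\rho\big)\le\frac Cd .
$$
2. If $\chi>0$, then $\max_{t\le\exp(\eta^{-1/4})}\operatorname{IPR}(w_t)\to0$ in probability.

In the first case the unit localizes within polynomially many samples, and it is localized at all but a vanishing fraction of times.

*Remark (Step size).* We have not optimized the exponent $40$. The theorem is sharp in its condition on the data, and it makes no claim of optimal sample complexity.

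**Tiling.** Consider $N$ independently initialized units, each minimizing its own loss on one common sample stream. Use random-shift augmentation: each unit sees each input shifted by an independent uniform amount.

**Corollary 3.2 (Tiling).** Suppose $\chi<0$, $n\ge\eta^{-2}$, and $N\ge(1+\varepsilon)d\log d$ for a fixed $\varepsilon>0$. Stop all units at one time drawn uniformly from $\{0,\dots,n-1\}$. With probability $1-o(1)$, for every pixel $j$ some unit $w$ satisfies $w(j)^2>\rho\|w\|^2$.

### 3.2 The sign of the summed cumulant

We first consider the saturating nonlinearity of Ingrosso and Goldt.

**Theorem 3.3 (Error-function data).** Let $\psi(z)=\operatorname{erf}(gz)$ and $r_y(h)=\exp(-|h/\ell_y|^\alpha)$, where $g>0$, $0<\ell_0<\ell_1$ and $\alpha\in\{1,2\}$. Then Assumptions 1 and 2 hold, and:

1. For $\alpha=1$, we always have $\chi<0$.
2. For $\alpha=2$, we have $\chi<0$ if $g$ is below an absolute constant, and also if $\ell_1$ is below a constant depending on $g$.

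Normalizing $\psi$ to unit variance changes neither conclusion. The original experiments use $\alpha=2$. Theorem 3.1 applies to that kernel for all parameters, but we do not determine the sign of $\chi$ outside the two ranges above.

**Theorem 3.4 (The marginal does not decide).** Fix $M>0$ and $\varepsilon\in(0,1)$. There are two nonlinearities satisfying Assumption 1 whose pixels have excess kurtosis greater than $M$ and less than $-2+\varepsilon$, respectively. For each of them, both signs of $\chi$ occur among pairs $(r_0,r_1)$ satisfying Assumption 2.

These data are translation invariant and sign symmetric, with exponentially decaying correlations. The pixel marginal depends only on $\psi$. Together with Theorem 3.1, this refutes both halves of the kurtosis criterion, and any other criterion based only on that marginal.

## 4 Related work

**Emergence of localization.** Sparse coding and independent component analysis produce localized filters from natural images (Olshausen and Field, 1996; Bell and Sejnowski, 1997). Ingrosso and Goldt (2022) found the effect in supervised learning and connected it to the fourth-order cumulant tensor. Our criterion identifies the one linear functional of that tensor which matters for a single unit. Lufkin et al. (2024) derived effective early-time dynamics under simplifying assumptions on the conditional laws of the pixels. Theorem 3.4 concerns the general criterion they drew from these dynamics, and does not dispute the derivation under those assumptions.

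**Symmetry and feature learning.** Ben Arous, Gheissari and Jagannath (2021) analyze how online SGD finds one planted direction. Waber et al. (2026) treat a planted orbit, and we take from them the argument for Corollary 3.2. Mori and Weber (2026) study locality and weight sharing in convolutional networks. Ricci, Merger and Goldt (2026) study learning dynamics from a Fourier viewpoint.

**Analytic and probabilistic tools.** Our instability is of the kind familiar from the focusing nonlinear Schrödinger equation; see Weinstein (1999) for its localized states on lattices. Identity (7.4) is a lattice form of the IMS localization formula (Simon, 1983). The cumulant recursion in the appendix is that of Nourdin and Peccati (2010). The linearized analysis of saddles follows Ge et al. (2015), and Daneshmand et al. (2018) showed that sampling noise can replace injected noise. Theorem 3.3(1) rests on an analogue of the inequality of Lebowitz (1974).

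## 5 Proof outline

### 5.1 Proof overview

Write $(\partial w)_j=w_j-w_{j-1}$. For a delocalized, slowly varying weight of optimal length, an Edgeworth expansion shows that the loss behaves like
$$
\text{const}+c\,\|\partial w\|^2+c'\chi\sum_jw_j^4 .
$$
For $\chi<0$, the last term is the population loss of Waber et al. for the fourth Hermite link, with pixel weights in place of orbit correlations. The gradient term is new. It dominates at initialization and smooths away the initial leader, so we cannot follow a single pixel.

Instead we parametrize the ring by the cumulative squared weight $\theta_j\in[0,2\pi]$. The perturbations $w_j\cos\theta_j$ and $w_j\sin\theta_j$ each favor one half of the weight over the other half. Together they gain a multiple of $\sum_jw_j^4$. Since $\theta$ moves by only $O(w_j^2)$ at pixel $j$, they cost only $O(\sum_jw_j^6)$. The competition therefore continues until the weight is localized. At each saddle, sampling noise supplies the gap that initialization supplies in the planted model.

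For $\chi>0$, the quartic term is a barrier. The unit falls below it in bounded time and is then trapped.

### 5.2 Landscape and dynamics

Set $\Sigma=\Sigma_1$ and
$$
\lambda=\sqrt{2/\pi},\qquad s=s(w)=(w^\top\Sigma w)^{1/2},\qquad Q=Q(w)=\|w\|_4^4 .
$$
Gaussian inputs with the same covariances would give the loss $F_{\mathrm G}$ below. Its limiting minimum is $F_*$:
$$
F_{\mathrm G}(w)=\tfrac12w^\top Aw-\lambda s,\qquad\mu=1+\frac{f_0(0)}{f_1(0)},\qquad F_*=-\frac{\lambda^2}{2\mu}.
$$
By (6.1), $w^\top Aw\asymp\|w\|^2$, while $s$ and $\mathbb E_1|\langle w,X\rangle|$ are of order $\|w\|$. We can therefore fix $R\ge2$ such that, for nonzero $w$ with $\|w\|\notin[2/R,R/2]$,
$$
\|\nabla F(w)\|\ge c(1+\|w\|),\qquad F(w)>F_*/2,\qquad(\|w\|-1)\langle\nabla F_{\mathrm G}(w),w\rangle>0.\tag{5.1}
$$
Define
$$
\Omega(\rho)=\{w:\ 1/R\le\|w\|\le R,\ \operatorname{IPR}(w)\le\rho\}.
$$
On this set $c/d\le Q\le C\rho$. In the following statements $\rho>0$ is a sufficiently small constant.

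**Proposition 5.1 (Competition).** If $\chi<0$, there is $\varepsilon>0$ such that every $w\in\Omega(\rho)$ with $|\langle\nabla F(w),w\rangle|\le\varepsilon Q$ satisfies $\lambda_{\min}(\nabla^2F(w))<-\varepsilon Q$.

**Proposition 5.2 (Barrier).** Suppose $\chi>0$.

1. On $\Omega(\rho)$ we have $F\ge F_*+cQ$.
2. Fix $\beta>0$. If $w\in\Omega(\rho)$, $F(w)\ge F_*+\beta$ and $\|\nabla F(w)\|^2\le\eta d^2$, then $\lambda_{\min}(\nabla^2F(w))\le-c\beta$.

**Lemma 5.3 (One step).** Let $\Delta$ be the change in $F$ over one SGD step from $w\neq0$.

1. If $\|w\|\le R$, then $\mathbb E\Delta\le C\eta^2d$.
2. If $\|\nabla F(w)\|^2>\eta d^2$, then $\mathbb E\Delta\le-\eta^2d^2/2$.
3. If both conditions hold, then $\mathbb Ee^{\Delta/\sqrt\eta}\le1$.

**Proposition 5.4 (Selection and growth).** Fix $c_1>0$. Start SGD from $w\in\Omega(\rho)$ with $\|\nabla F(w)\|^2\le\eta d^2$ and $\lambda_{\min}(\nabla^2F(w))\le-c_1/d$. There is a bounded stopping time $\tau\ge1$ such that $\Delta=F(w_\tau)-F(w)$ satisfies
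$$
\mathbb E\Delta\le-\eta^2d^2\,\mathbb E\tau,\qquad\mathbb Ee^{\Delta/\sqrt\eta}\le1,\qquad\max_{t\le\tau}|F(w_t)-F(w)|\le Cd^{10}\eta .
$$

**Proposition 5.5 (Initial phase).** For every $\beta>0$ there is $T<\infty$ such that $\max_{t\le T/\eta}\operatorname{IPR}(w_t)\to0$ in probability, and $F(w_{\lfloor T/\eta\rfloor})<F_*+\beta$ with probability $1-o(1)$.

### 5.3 Proofs of the main results

*Proof of Theorem 3.1(1).* The origin is not a local minimizer. By (5.1), any local minimizer with $\operatorname{IPR}\le\rho$ would lie in $\Omega(\rho)$, which Proposition 5.1 excludes.

Cut the trajectory into consecutive blocks, according to the weight $w$ at the start of each block.

- If $\|\nabla F(w)\|^2>\eta d^2$, the block is one step.
- If $\|\nabla F(w)\|^2\le\eta d^2$ and $\operatorname{IPR}(w)\le\rho$, then $w\in\Omega(\rho)$ by (5.1). Proposition 5.1 applies because $d\sqrt\eta=o(1/d)$. The block lasts for the time $\tau$ of Proposition 5.4.
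- Otherwise $w$ is localized and $\|w\|\le R$. The block is one step.

Let $B_n$ be the total length of the blocks of the first two kinds that start before time $n$. Sum the conditional expected increments of $F$ over all blocks that start before $n$. Since $F\ge-C$ and $F(w_0)\le C$, we get
$$
-C\le-\tfrac12\eta^2d^2\,\mathbb EB_n+C\eta^2d\,n .
$$
Thus $\mathbb EB_n\le Cn/d$ when $n\ge\eta^{-2}$. Every $t<n$ with $\operatorname{IPR}(w_t)\le\rho$ is counted in $B_n$. ∎

*Proof of Theorem 3.1(2).* Fix a small $\beta>0$. Suppose that $w_t\in\Omega(\rho)$ and $F(w_t)\le F_*+3\beta$. Proposition 5.2(1) and (5.1) then give
$$
\operatorname{IPR}(w_t)\le C\beta\le\rho/2,\qquad\|w_t\|\in[2/R,R/2].
$$
The next step has length at most $C\eta d=o(1)$, so $w_{t+1}\in\Omega(\rho)$. By Proposition 5.5, with probability $1-o(1)$ the trajectory is in $\Omega(\rho)\cap\{F<F_*+\beta\}$ at time $\lfloor T/\eta\rfloor$. From then on $\operatorname{IPR}\le C\beta$ until $F$ exceeds $F_*+3\beta$.

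Consider a time, before this happens, at which $F$ crosses $F_*+\beta$ upward. The overshoot is $o(1)$. From that time, run blocks until one ends with $F\notin[F_*+\beta,F_*+2\beta]$. Use single steps when $\|\nabla F\|^2>\eta d^2$, and the blocks of Proposition 5.4 otherwise. The latter are available by Proposition 5.2(2).

At the block ends, $e^{F/\sqrt\eta}$ is a nonnegative supermartingale. The exit is therefore at the top with probability at most $e^{-\beta/(2\sqrt\eta)}$. Within a block, $F$ varies by $o(1)$. A union bound over at most $\exp(\eta^{-1/4})$ crossing times shows that $F$ stays below $F_*+3\beta$ with probability $1-o(1)$. Since $\beta$ is arbitrary, the claim follows. ∎

*Proof of Corollary 3.2.* Shifted samples have the original law, so each unit on its own follows the SGD of Section 2. Condition on the sample stream and on the time at which we stop. The units are then independent and identically distributed.

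Replacing $w_0$ by $\Pi w_0$ and adding one to every random shift replaces the trajectory $(w_t)$ by $(\Pi w_t)$. Hence the conditional law of a unit is shift invariant. Let $p$ be the conditional probability that a unit is localized at level $\rho$. A given unit covers a given pixel with conditional probability at least $p/d$. So some pixel is missed with conditional probability at most $de^{-Np/d}$. Theorem 3.1 gives $\mathbb E(1-p)\le C/d$, so this bound tends to zero in probability. ∎

Theorems 3.3 and 3.4 are proved in Section 9.

## 6 Expansion of the loss and auxiliary estimates

Let $\psi_n=\mathbb E[\psi(\xi)\mathrm{He}_n(\xi)]$, where $\mathrm{He}_n$ is the monic Hermite polynomial. Mehler's formula gives $\Sigma_y=\sum_{n\ge1}(\psi_n^2/n!)\Lambda_y^{\circ n}$. So the entries of $\Sigma_y$ decay exponentially. By the Schur product theorem, $\Lambda_y^{\circ n}\succeq\lambda_{\min}(\Lambda_y)I$. Also, $\langle v,X\rangle$ is a centered $C\|v\|$-Lipschitz function of a standard Gaussian vector. Hence
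$$
cI\preceq\Sigma_y\preceq CI,\qquad\mathbb E_y|\langle v,X\rangle|^k\le C_k\|v\|^k,\qquad\mathbb E_y|\langle v,X\rangle|\ge c\|v\|.\tag{6.1}
$$
The last bound follows from the first two by Hölder's inequality.

Put $H=A-\mu\Sigma$. Up to $O(e^{-cd})$, its eigenvalue at frequency $\omega$ is $f_0(\omega)-f_1(\omega)f_0(0)/f_1(0)$. This is of order $\omega^2$ by (2.1). For bounded $w$, therefore,
$$
c\|\partial w\|^2-e^{-cd}\le w^\top Hw\le C\|\partial w\|^2+e^{-cd}.\tag{6.2}
$$
Completing the square gives
$$
F_{\mathrm G}(w)-F_*=\tfrac12w^\top Hw+\tfrac\mu2(s-\lambda/\mu)^2.\tag{6.3}
$$

Let $K(u_0,u_1,u_2,u_3)$ be the class-1 joint cumulant of the variables $\langle u_a,X\rangle$, and write $K(w)=K(w,w,w,w)$.

**Lemma 6.1 (Cumulants).** With a constant depending only on $\psi$,
$$
|\kappa(X_{k_0},\dots,X_{k_3})|\le C\sum_{\text{trees on }\{0,1,2,3\}}\ \prod_{ab\in\text{tree}}|\operatorname{Cov}(Z_{k_a},Z_{k_b})|.\tag{6.4}
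$$
Moreover $|K(u_0,\dots,u_3)|\le C\prod_a\|u_a\|_4$. If $\|u_a\|_4\le p$ and $\|\partial u_a\|\le q$ for all $a$, then
$$
\Big|K(u_0,\dots,u_3)-\chi\sum_j\prod_au_a(j)\Big|\le Cp^3q+Ce^{-cd}p^4.\tag{6.5}
$$

Define $P$ and $\mathcal R$ by
$$
F=F_{\mathrm G}+P+\mathcal R,\qquad P(w)=\frac{\lambda K(w)}{24\,s^3}.
$$

**Lemma 6.2 (Regularity and expansion).** There is $\rho_0>0$ such that the following hold on $\Omega_0=\{w:1/(2R)<\|w\|<2R,\ \operatorname{IPR}(w)<\rho_0\}$.

1. The derivatives of $F$ up to order $20$ exist and are bounded in operator norm by $C$. In each class, $\langle w,X\rangle$ has a density bounded by $C$.
2. $|\mathcal R(w)|\le CQ^{5/4}$.

Both lemmas are proved in Appendix A. We use two standard inequalities.

*Landau–Kolmogorov inequality.* On an interval of fixed length, if $|f|\le\varepsilon\le C$ and $|f^{(k)}|\le C$, then $|f^{(j)}|\le C'\varepsilon^{1-j/k}$ for $j\le k$.

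*Gaussian Hölder inequality* (Chen, Dafnis and Paouris, 2015). If a centered Gaussian vector $V$ has covariance $\Lambda\preceq p\operatorname{diag}(\Lambda)$, then $\mathbb E\prod_j|\phi_j(V_j)|\le\prod_j\|\phi_j(V_j)\|_{L^p}$ for all measurable $\phi_j$.

**Corollary 6.3.** Fix $C_1$, and let $\rho$ be small enough. If $w\in\Omega(\rho)$, $\|v\|\le C_1$ and $\|v\|_4\le C_1\|w\|_4$, then
$$
|D\mathcal R(w)[v]|+|D^2\mathcal R(w)[v,v]|\le CQ^{9/8}.\tag{6.6}
$$
Moreover $\|\nabla F(w)-\nabla F_{\mathrm G}(w)\|\le C\sqrt Q$.

*Proof.* For $|t|\le c$ we have $w+tv\in\Omega_0$ and $Q(w+tv)\le CQ(w)$. Thus $t\mapsto\mathcal R(w+tv)$ is $O(Q^{5/4})$ and has a bounded twentieth derivative. The Landau–Kolmogorov inequality gives (6.6).

The function $F-F_{\mathrm G}$ has bounded Hessian, and it is $O(Q)$ on the ball of radius $\sqrt Q$ about $w$. Taylor's formula gives the second claim. ∎

## 7 Competition between arcs

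Throughout this section $w\in\Omega(\rho)$. Since $Q\ge c/d$, errors of order $d^{-2}$ are absorbed into $O(Q^{9/8})$. Differentiation gives
$$
DF_{\mathrm G}[w]=w^\top\Big(A-\frac\lambda s\Sigma\Big)w,\qquad D^2F_{\mathrm G}[v,v]=v^\top\Big(A-\frac\lambda s\Sigma\Big)v+\frac{\lambda(v^\top\Sigma w)^2}{s^3}.\tag{7.1}
$$
By homogeneity $DP[w]=P$. Furthermore,
$$
D^2P[v,v]=\frac\lambda{24s^3}\bigg[12K(v,v,w,w)-24K(v,w,w,w)\frac{v^\top\Sigma w}{s^2}+K(w)\Big(15\frac{(v^\top\Sigma w)^2}{s^4}-3\frac{v^\top\Sigma v}{s^2}\Big)\bigg].\tag{7.2}
$$

### 7.1 Test directions

**Lemma 7.1 (A flat direction).** There is $v$ with $\|v\|\asymp1$ such that
$$
D^2F[v,v]-DF[w]=-w^\top Hw-4P+O\big(\sqrt{Q/d}+Q^{9/8}\big).
$$

*Proof.* In the span of the constant vector and $(\cos(2\pi j/d))_j$, choose $v$ with $v^\top\Sigma w=0$ and $v^\top\Sigma v=s^2$. Then $\|v\|_4^4\le C/d\le CQ$, and $v^\top Hv=O(d^{-2})$ by (6.2).

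By (7.1), the Gaussian part contributes $v^\top Hv-w^\top Hw$. By (7.2) and Lemma 6.1, $D^2P[v,v]=-3P+O(\sqrt{Q/d})$. Subtract $DP[w]=P$, and apply (6.6) to the remainder. ∎

Now define
$$
\theta_j=\frac{2\pi}{\|w\|^2}\sum_{l=1}^jw_l^2,\qquad v^1_j=w_j\cos\theta_j,\qquad v^2_j=w_j\sin\theta_j .
$$
The angle $\theta_j$ is well defined modulo $2\pi$ on the ring. Note that $\|v^1\|^2+\|v^2\|^2=\|w\|^2$.

**Lemma 7.2 (Transfer of weight).** If $\|\partial w\|^2\le C_2Q$ for a fixed $C_2$, then
$$
D^2F[v^1,v^1]+D^2F[v^2,v^2]-DF[w]=\frac{\lambda\chi}{3s^3}\,Q+O(Q^{9/8}).\tag{7.3}
$$

*Proof.* **Step 1: The cost of the modulation.** For $M\in\{A,\Sigma\}$,
$$
\sum_{a=1}^2(v^a)^\top Mv^a-w^\top Mw=\sum_{i,j}M_{ij}w_iw_j\big(\cos(\theta_i-\theta_j)-1\big).\tag{7.4}
$$
We have $1-\cos(\theta_i-\theta_j)\le C(\sum_lw_l^2)^2$, where $l$ runs over the shorter arc between $i$ and $j$. By Hölder's inequality, the terms with $|i-j|=h$ total at most $Ce^{-ch}h^2\|w\|_6^6$. Since $\|w\|_6\le\|w\|_4$, the right side of (7.4) is $O(Q^{3/2})$.

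**Step 2: Near orthogonality to $\Sigma w$.** Since $\theta_j-\theta_{j-1}=2\pi w_j^2/\|w\|^2$,
$$
\langle v^1,w\rangle+\mathrm i\langle v^2,w\rangle=\frac{\|w\|^2}{2\pi}\sum_j(\theta_j-\theta_{j-1})e^{\mathrm i\theta_j}.
$$
The sum is a Riemann sum for $\int_0^{2\pi}e^{\mathrm i\theta}d\theta=0$. Its error is at most $\sum_j(\theta_j-\theta_{j-1})^2\le CQ$. We also have
$$
\|\partial v^a\|\le\|\partial w\|+C\|w\|_6^3\le C\sqrt Q .
$$
Let $\sigma$ be the common row sum of $\Sigma$. For $v\in\{v^1,v^2\}$,
$$
v^\top\Sigma w=\sigma\langle v,w\rangle-\tfrac12\sum_{i,j}\Sigma_{ij}(v_i-v_j)(w_i-w_j)=O\big(Q+\|\partial v\|\,\|\partial w\|\big)=O(Q).
$$
By (7.1) and Step 1, $F_{\mathrm G}$ therefore contributes $O(Q^{3/2})$ to (7.3).

**Step 3: The gain.** By (6.5) and the identity $(v_j^1)^2+(v_j^2)^2=w_j^2$, both $K(w)$ and $\sum_aK(v^a,v^a,w,w)$ equal $\chi Q+O(Q^{5/4})$. By Step 1, $\sum_a(v^a)^\top\Sigma v^a=s^2+O(Q^{3/2})$. Inserting these estimates and Step 2 into (7.2) gives
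$$
\sum_aD^2P[v^a,v^a]-DP[w]=\frac{\lambda}{24s^3}(12-3-1)\chi Q+O(Q^{5/4}).
$$
Finally $|v^a_j|\le|w_j|$, so (6.6) bounds the contribution of $\mathcal R$. ∎

### 7.2 Proofs of the landscape results

*Proof of Proposition 5.1.* Suppose that $|DF[w]|\le\varepsilon Q$ and $\nabla^2F(w)\succeq-\varepsilon QI$, where $\varepsilon\le1$. Since $|P|\le CQ$, Lemma 7.1 gives $w^\top Hw\le CQ$. By (6.2), $\|\partial w\|^2\le C_2Q$, with $C_2$ independent of $\varepsilon$ and $\rho$.

Lemma 7.2 now applies. The left side of (7.3) is at least $-\varepsilon(R^2+1)Q$. For small $\rho$, the right side is at most $-c|\chi|Q$. This is impossible when $\varepsilon$ is small. ∎

*Proof of Proposition 5.2.* Put $\mathcal E=\|\partial w\|^2+Q$. By (6.5),
$$
P\ge cQ-C\|\partial w\|Q^{3/4}\ge cQ-CQ^{1/4}\mathcal E .
$$
For small $\rho$, it follows from (6.2) that
$$
\tfrac12w^\top Hw+P\ge c\,\mathcal E,\qquad w^\top Hw+4P\ge c\,\mathcal E.\tag{7.5}
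$$
The first inequality, (6.3) and Lemma 6.2(2) prove part 1.

Next, $DF[w]=w^\top Hw+s(\mu s-\lambda)+O(Q)$, so $|s-\lambda/\mu|\le C(\mathcal E+|DF[w]|)$. Since $s$ is bounded, (6.3) gives
$$
F-F_*\le C\big(\mathcal E+|DF[w]|\big).
$$
Under the hypotheses of part 2 we have $DF[w]=o(1)$, and hence $\mathcal E\ge c\beta$. Lemma 7.1 and (7.5) then give $D^2F[v,v]\le-c\beta$. ∎

## 8 The SGD dynamics

Because $\psi$ is bounded, (6.1) gives
$$
\|G_t\|\le Cd(1+\|w_t\|),\qquad\mathbb E\big[\|G_t\|^2\mid w_t\big]\le Cd(1+\|w_t\|^2).\tag{8.1}
$$

### 8.1 Single steps

*Proof of Lemma 5.3.* The function $F$ is a quadratic minus a convex function. Therefore
$$
\Delta\le U:=-\eta\langle\nabla F,G\rangle+C\eta^2\|G\|^2,\qquad\mathbb EU\le-\eta\|\nabla F\|^2+C\eta^2d(1+\|w\|^2).
$$
This proves part 1. If $\|\nabla F\|^2>\eta d^2$, then $\mathbb EU\le-\frac12\eta\|\nabla F\|^2$, using (5.1) when $\|w\|>R$. This proves part 2.

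If also $\|w\|\le R$, then $|U|\le C\eta d\|\nabla F\|\le\sqrt\eta$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb Ee^{U/\sqrt\eta}\le1-\tfrac12\sqrt\eta\,\|\nabla F\|^2+C\eta d^2\|\nabla F\|^2\le1 .\qquad∎
$$

### 8.2 Selection and growth

*Proof of Proposition 5.4.* **Step 1: The noise excites every direction.** Let the current weight $x$ lie in $\Omega_0$, and let $\|v\|=1$. The gradient $G$ vanishes with probability $1/2$. Hence
$$
\operatorname{Var}\langle v,G\rangle\ge\tfrac12\mathbb E\langle v,G\rangle^2\ge2\,\mathbb E_0\big[\langle x,X\rangle^2\langle v,X\rangle^2\big].
$$
By Lemma 6.2(1), (6.1) and the Cauchy–Schwarz inequality,
$$
\mathbb E_0\big[\langle v,X\rangle^2\,\mathbf 1\{|\langle x,X\rangle|\le\varepsilon\}\big]\le C\sqrt\varepsilon .
$$
The variance is thus at least $2\varepsilon^2(c-C\sqrt\varepsilon)$. Taking $\varepsilon$ small shows that $\operatorname{Cov}(G)\succeq cI$.

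**Step 2: Linearization.** Let $M=\nabla^2F(w)$ and $\gamma=-\lambda_{\min}(M)$, so that $c_1/d\le\gamma\le\|M\|\le C$. Let $m$ be the least integer with $(1+\eta\gamma)^m\ge d^2$. Then
$$
m\eta\le Cd\log d,\qquad\|(I-\eta M)^j\|\le2d^2\quad(j\le m).
$$
Set $\delta=d^5\sqrt\eta$ and $u_t=w_t-w$, and define
$$
\tau=m\wedge\inf\{t:\|u_t\|>\delta\}.
$$
Up to time $\tau$ we have $\|u_t\|\le2\delta$. Hence $w_t\in\Omega_0$ and $|F(w_t)-F(w)|\le C\delta^2$, which is the third claim.

Let $\zeta_t=G_t-\nabla F(w_t)$ for $t<\tau$. For $t\ge\tau$, let $\zeta_t$ be independent vectors of random signs. These are martingale differences with $\|\zeta_t\|\le Cd$. Their covariances $V_t$ satisfy $V_t\succeq cI$ and $\operatorname{tr}V_t\le Cd$. Define $z_0=0$ and
$$
z_{t+1}=(I-\eta M)z_t-\eta\nabla F(w)-\eta\zeta_t .
$$
For $t\le m$,
$$
\|\mathbb Ez_t\|\le2d^2\cdot m\eta\cdot d\sqrt\eta\le\delta/4 .
$$
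The centered part of $z_t$ is a sum of at most $m$ martingale differences, each of norm at most $C\eta d^3$. The squares of these bounds total at most $C\eta d^7\log d$. Azuma's inequality in each coordinate and a union bound show that the event $\mathcal A=\{\max_{t\le m}\|z_t\|\le\delta/2\}$ has probability at least $1-e^{-d}$.

For $t<\tau$, Lemma 6.2(1) gives
$$
u_{t+1}-z_{t+1}=(I-\eta M)(u_t-z_t)+O(\eta\delta^2).
$$
Thus $\|u_t-z_t\|\le d^4\delta^2=o(\delta)$ for $t\le\tau$. On $\mathcal A$ we conclude that $\tau=m$ and
$$
\Delta=q(z_m)+O(d^4\delta^3),\qquad q(z)=\langle\nabla F(w),z\rangle+\tfrac12z^\top Mz .
$$
Here $d^4\delta^3=d^{19}\eta^{3/2}\le\eta$. Off $\mathcal A$, both $\Delta$ and $q(z_m)$ are bounded by a polynomial in $d$. Hence $\mathbb E\Delta=\mathbb Eq(z_m)+O(\eta)$.

**Step 3: Growth of the selected imbalance.** By orthogonality of martingale differences,
$$
\mathbb Eq(z_m)=q(\mathbb Ez_m)+\frac{\eta^2}2\sum_{j<m}\operatorname{tr}\big[M(I-\eta M)^{2j}V_{m-1-j}\big].
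$$
The sequence $\mathbb Ez_t$ is gradient descent on $q$ with $\eta\|M\|\le1$, so $q(\mathbb Ez_m)\le0$.

Evaluate the trace in an eigenbasis of $M$. The positive eigenvalues contribute at most $C\eta^2md\le C\eta d^2\log d$. The negative eigenvalues contribute nonpositive terms, and $-\gamma$ alone contributes at most
$$
-c\eta^2\gamma\sum_{j<m}(1+\eta\gamma)^{2j}\le-c\eta d^4 .
$$
Therefore $\mathbb E\Delta\le-c\eta d^4\le-\eta^2d^2m$, which gives the first claim. Finally,
$$
\mathbb Ee^{\Delta/\sqrt\eta}\le1-cd^4\sqrt\eta+Cd^{20}\eta\le1 .\qquad∎
$$

### 8.3 The initial phase

*Proof of Proposition 5.5.* Let $\dot u=-\nabla F_{\mathrm G}(u)$ with $u(0)=w_0$. By (5.1), $\|u(t)\|\in[2/R,R/2]$ for all $t$. Since circulant matrices commute,
$$
u(t)=\exp\big(\Theta(t)\Sigma-tH\big)w_0,\qquad\Theta(t)=\int_0^t\Big(\frac\lambda{s(u)}-\mu\Big)\,dt'.\tag{8.2}
$$
Suppose that $F_{\mathrm G}(u(T))\ge F_*+\beta/2$. By monotonicity the same holds on $[0,T]$. We have
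$$
F_{\mathrm G}(u)-F_*=\tfrac12\langle\nabla F_{\mathrm G},u\rangle+\frac{\lambda^2}2\Big(\frac1\mu-\frac s\lambda\Big)\le-\frac14\frac d{dt}\|u\|^2+\frac{\lambda^2}{2\mu^2}\Big(\frac\lambda s-\mu\Big),
$$
where the inequality uses convexity of $x\mapsto1/x$. Integrating gives $\Theta(T)\ge c\beta T-C$.

For large $T$, the multiplier in (8.2) is then at least $e^{c\beta T-C}$ on the frequencies $|\omega|\le c\sqrt\beta$. With probability $1-o(1)$, these frequencies carry a fraction at least $c\sqrt\beta$ of $\|w_0\|^2$. For $T=T(\beta)$ large, this contradicts $\|u(T)\|\le R$. Hence $F_{\mathrm G}(u(T))<F_*+\beta/2$ with probability $1-o(1)$.

The matrices $\Sigma$ and $H$ are bounded on $\ell^4$. So $\max_{t\le T}\|u(t)\|_4\le e^{CT}\|w_0\|_4$, which tends to zero in probability. Put $e_t=\|w_t-u(\eta t)\|$, and stop SGD when it leaves $\Omega(\rho)$. Before that time, Corollary 6.3 gives
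$$
\|\nabla F(w_t)-\nabla F_{\mathrm G}(u(\eta t))\|\le C\big(e_t+\|u(\eta t)\|_4\big).
$$
By (8.1) and Doob's inequality, the accumulated noise up to time $T/\eta$ is $O_{\mathbb P}(\sqrt{\eta d})$. The discretization error is $O(\eta)$. Gronwall's inequality yields $\max_te_t\to0$ in probability. In particular, with probability $1-o(1)$ the process is not stopped. Since $|F-F_{\mathrm G}|\le CQ$, both claims follow. ∎

## 9 The sign of the summed cumulant

### 9.1 Weak correlations

**Lemma 9.1.** Let $\phi$ be bounded and odd, and put $\phi_n=\mathbb E[\phi(\xi)\mathrm{He}_n(\xi)]$. Let $V_0,\dots,V_3$ be jointly Gaussian standard variables with correlations $p_{ab}\in[0,\epsilon]$, where $\epsilon\le1/6$. Then
$$
\kappa\big(\phi(V_0),\dots,\phi(V_3)\big)=\phi_1^3\phi_3\sum_{a}\prod_{b\ne a}p_{ab}+O\Big(\epsilon\sum_{\text{trees}}\prod_{ab\in\text{tree}}p_{ab}\Big).
$$

*Proof.* The diagram formula (Peccati and Taqqu, 2011) expresses the cumulant as
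$$
\sum\ \prod_a\phi_{\deg a}\prod_{a<b}\frac{p_{ab}^{n_{ab}}}{n_{ab}!},
$$
summed over connected loopless multigraphs on $\{0,1,2,3\}$ with multiplicities $n_{ab}$. It extends from polynomials to $\phi$ by the Gaussian Hölder inequality with $p=2$.

We have $|\phi_n|\le C\sqrt{n!}$, and a trinomial coefficient of order $n$ is at most $3^n$. So each term is at most $C\prod(3p_{ab})^{n_{ab}}$ in absolute value. Every connected graph contains a spanning tree. The graphs with four or more edges therefore give the stated error. Among trees, only the stars contribute, because $\phi_2=0$. ∎

### 9.2 Error-function data

*Proof of Theorem 3.3.* **Step 1: The spectral condition.** Let $\vartheta(x)=\sum_he^{-x|h|^\alpha}$, and define
$$
\Psi(x,\omega)=\vartheta(x)^{-1}\sum_he^{-x|h|^\alpha}\cos\omega h .
$$
For $\alpha=1$ the geometric series, and for $\alpha=2$ the Jacobi triple product, give respectively
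$$
\Psi=\Big(1+\frac{\sin^2(\omega/2)}{\sinh^2(x/2)}\Big)^{-1},\qquad\Psi=\prod_{j\ge1}\Big(1-\frac{\sin^2(\omega/2)}{\cosh^2((2j-1)x/2)}\Big).
$$
In both cases $\Psi>0$, and $\Psi(x',\omega)-\Psi(x,\omega)\ge c(x,x')\,\omega^2$ when $x'>x$.

The function $e(x)=-x\vartheta'(x)/\vartheta(x)$ is decreasing. For $\alpha=1$ it equals $x/\sinh x$. For $\alpha=2$ this is known (Faulhuber and Steinerberger, 2017), and we include the short argument. Poisson summation gives $e(x)+e(\pi^2/x)=1/2$, so it suffices to treat $x\ge\pi$. Let $W=xh^2$, where $h$ has law proportional to $e^{-xh^2}$. Then $\mathbb EW=e(x)\le1/2$ and $W^2\ge\pi W$. Hence $xe'(x)=\mathbb EW-\operatorname{Var}W<0$.

Put $x_y=\ell_y^{-\alpha}$, so that $x_0>x_1$. By Mehler's formula,
$$
\frac{f_y(\omega)}{f_y(0)}=\sum_n\pi_y(n)\Psi(nx_y,\omega),\qquad\pi_y(n)\propto\frac{\psi_n^2}{n!}\vartheta(nx_y),
$$
where $\pi_y$ is a probability distribution. The ratio $\vartheta(nx_0)/\vartheta(nx_1)=\exp\big(-\int_{x_1}^{x_0}e(nx)\,dx/x\big)$ increases with $n$. So $\pi_0$ stochastically dominates $\pi_1$, and
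$$
\sum_n\pi_0(n)\Psi(nx_0,\omega)\ge\sum_n\pi_1(n)\Psi(nx_0,\omega)\ge\sum_n\pi_1(n)\Psi(nx_1,\omega)+c\,\omega^2 .
$$
This is (2.1). The other requirements of Assumptions 1 and 2 are immediate.

**Step 2: Reduction to signs.** Fix $k_0,\dots,k_3\in\mathbb Z$. For $t\in[0,1)$, let
$$
V_a=\sqrt t\,Z_{k_a}+\sqrt{1-t}\,\xi_a,
$$
with independent standard normal $\xi_a$. The correlations are $p_{ab}=t\,r_1(k_a-k_b)$. Let $\Upsilon(t)$ be the joint cumulant of the four signs $\operatorname{sgn}V_a$. Since $\operatorname{erf}(gz)=\mathbb E\operatorname{sgn}(z+\xi/(\sqrt2g))$,
$$
\kappa(X_{k_0},\dots,X_{k_3})=\Upsilon(t_g),\qquad t_g=\frac{2g^2}{1+2g^2}.
$$

**Step 3: The exponential kernel.** We use two classical facts. First, $\mathbb E[\operatorname{sgn}V_a\operatorname{sgn}V_b]=\frac2\pi\arcsin p_{ab}$. Second, differentiating a Gaussian density in $p_{ab}$ is the same as applying $\partial_a\partial_b$ to it (Plackett, 1954). Together they give
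$$
\Upsilon'(t)=\frac4{\pi^2}\sum_{a<b}\frac{r_1(k_a-k_b)}{\sqrt{1-p_{ab}^2}}\big(\arcsin p_{a'b'|ab}-\arcsin p_{a'b'}\big).\tag{9.1}
$$
Here $\{a',b'\}$ is the complementary pair, and $p_{a'b'|ab}$ is its correlation conditional on $V_a,V_b$.

For $\alpha=1$, the process $Z$ is a Gaussian Markov chain with positive correlations. Take $V$ together with $Z$ on an interval containing the $k_a$. The precision matrix of this vector has nonpositive off-diagonal entries. A positive definite matrix of this kind has an entrywise nonnegative inverse. Integrating out variables therefore subtracts an entrywise nonnegative matrix from the remaining block of the precision matrix.

In particular, the precision matrix $J$ of $V$ has nonpositive off-diagonal entries. Integrating out $V_a,V_b$ as well, we get for some entrywise nonnegative $E$,
$$
p_{a'b'|ab}=\frac{-J_{a'b'}}{\sqrt{J_{a'a'}J_{b'b'}}}\le\frac{-J_{a'b'}+E_{a'b'}}{\sqrt{(J_{a'a'}-E_{a'a'})(J_{b'b'}-E_{b'b'})}}=p_{a'b'} .
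$$
Thus $\Upsilon'\le0$. Since $\Upsilon(0)=0$, every term of $\chi$ is nonpositive. When all $k_a$ coincide, $p_{a'b'|ab}=t/(1+2t)<t$ for $t>0$. The marginal term is therefore strictly negative, and $\chi<0$.

**Step 4: The squared-exponential kernel.** Apply Lemma 9.1 to $\phi=\operatorname{sgn}$, for which $\phi_1=\lambda$ and $\phi_3=-\lambda$. Summed over $k_1,k_2,k_3$, each tree gives $(t_g\sum_hr_1(h))^3$. Hence
$$
\chi=\Big(t_g\sum_hr_1(h)\Big)^3\big(-4\lambda^4+O(t_g)\big),
$$
with an absolute implied constant. This is negative for small $g$.

For fixed $g$ and $\ell_1\to0$, the bound (6.4) shows that $\chi$ tends to its marginal term. That term is negative by Step 3. ∎

### 9.3 Counterexamples to the kurtosis criterion

*Proof of Theorem 3.4.* For $h\neq0$, take $r_0(h)=0$ and $r_1(h)=\epsilon q^{|h|}$, where $0<\epsilon\le1/6$ and $0<q<1$. The Fourier series of $r_1$ is at least $1-\epsilon$. The density $f_0$ is constant, and all class-1 covariances are positive. Thus Assumption 2 holds for every $\psi$ satisfying Assumption 1.

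Put $B=\sum_{h\ne0}r_1(h)$, which ranges over $(0,\infty)$ as $q$ varies. As $B\to0$, the bound (6.4) shows that $\chi$ tends to the marginal fourth cumulant.

Now let $B\ge1$. By (6.4), the quadruples with a repeated index contribute $O(B^2)$ to $\chi$. Applying Lemma 9.1 to the other quadruples gives
$$
\chi=4\psi_1^3\psi_3B^3+O(B^2+\epsilon B^3),
$$
with constants depending only on $\psi$. If $\psi_1\psi_3\neq0$, then for small $\epsilon$ and large $B$ the sign of $\chi$ is that of $\psi_1\psi_3$.

It remains to find nonlinearities with the required kurtosis for which $\psi_1\psi_3$ and the excess kurtosis have opposite signs. These are open conditions in $L^4(\mathcal N(0,1))$. Odd trigonometric polynomials, with arbitrary periods, are dense among the odd functions in this space. So it suffices to give bounded odd examples.

For large kurtosis, take
$$
\psi(z)=\operatorname{sgn}(z)\big(1+\mathbb P(|\xi|>L)^{-1/3}\,\mathbf 1\{|z|>L\}\big).
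$$
As $L\to\infty$, this function tends to $\operatorname{sgn}$ in $L^2$, while its fourth moment diverges. Hence $\psi_1\psi_3\to-\lambda^2<0$ and the kurtosis tends to infinity.

For negative kurtosis, take $\psi(z)=\operatorname{sgn}(z)\operatorname{sgn}(|z|-1)$. Its excess kurtosis is $-2$, while
$$
\psi_1=\lambda(2e^{-1/2}-1)>0,\qquad\psi_3=\lambda>0 .\qquad∎
$$

## 10 Conclusion

For a ReLU unit trained on one-dimensional nonlinear Gaussian processes, localization is decided by the fourth cumulant of long block sums. Second-order statistics first make the filter vary slowly. The unit then sees the non-Gaussianity of the data only through $\chi$. When $\chi<0$, parts of the ring compete until a fixed fraction of the squared norm sits on one pixel.

Our results leave open the borderline case $\chi=0$, and the sign of $\chi$ for the squared-exponential kernel at general parameters, for which (9.1) provides an explicit integral. They do not give the optimal sample complexity or the decay of the filter away from its peak. The cumulative-weight coordinate is specific to one dimension, so images require a new argument. So do layers whose units interact through a common squared loss.

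## Appendix A: Proofs of the auxiliary estimates

We work within one class and drop its index. Write $S=\langle w,X\rangle$ and $\varphi(t)=\mathbb Ee^{\mathrm itS}$.

### A.1 Cumulants

*Proof of Lemma 6.1.* For a smooth $\Phi:\mathbb R^d\to\mathbb R$ with bounded derivatives, define
$$
T_u\Phi(z)=\mathbb E\,\Phi\big(uz+\sqrt{1-u^2}\,Z\big),\qquad\Gamma_k\Phi(z)=\psi'(z_k)\sum_j\Lambda_{jk}\int_0^1T_u\frac{\partial\Phi}{\partial z_j}(z)\,du .
$$
Gaussian interpolation of the covariance between $\Phi(Z)$ and $e^{\mathrm itS}$ gives
$$
\mathbb E[\Phi e^{\mathrm itS}]=\varphi(t)\,\mathbb E\Phi+\mathrm it\sum_kw_k\,\mathbb E[(\Gamma_k\Phi)e^{\mathrm itS}].\tag{A.1}
$$
Let $\Phi_{k_0\dots k_n}=\Gamma_{k_n}\cdots\Gamma_{k_1}\psi(z_{k_0})$. The operator $T_u$ introduces no new variables, and it does not increase the supremum norm of any derivative. By induction, $\Phi_{k_0\dots k_n}$ depends only on $z_{k_0},\dots,z_{k_n}$. Moreover, it and its derivatives of any fixed order are bounded by
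$$
C\prod_{a=1}^n\sum_{b<a}|\Lambda_{k_ak_b}|.\tag{A.2}
$$
Iterating (A.1) five times gives
$$
\mathbb E[X_{k_0}e^{\mathrm itS}]=\varphi(t)\sum_{n=0}^4(\mathrm it)^n\sum_{k_1,\dots,k_n}w_{k_1}\cdots w_{k_n}\mathbb E\Phi_{k_0\dots k_n}+(\mathrm it)^5\sum_{k_1,\dots,k_5}w_{k_1}\cdots w_{k_5}\mathbb E[\Phi_{k_0\dots k_5}e^{\mathrm itS}].\tag{A.3}
$$
Divide by $\varphi(t)$ near $t=0$ and compare Taylor coefficients. The inner sum of order $n\le4$ equals $\kappa(X_{k_0},S,\dots,S)/n!$, with $n$ copies of $S$. Polarizing the case $n=3$ and using (A.2) gives (6.4).

By stationarity,
$$
K(u_0,\dots,u_3)=\sum_{h_1,h_2,h_3}\kappa(X_0,X_{h_1},X_{h_2},X_{h_3})\sum_ju_0(j)\prod_{a=1}^3u_a(j+h_a).
$$
By (6.4), the coefficients decay exponentially in $\max_a|h_a|$. They agree with those of the process on $\mathbb Z$ when $\max_a|h_a|<d/4$, so they sum to $\chi+O(e^{-cd})$. Hölder's inequality gives the bound on $K$. For (6.5), remove the shifts one at a time, using $\|u(\cdot+h)-u\|_4\le|h|\,\|\partial u\|$. ∎

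### A.2 Regularity and expansion

*Proof of Lemma 6.2.* **Step 1: One pixel.** Write $Z=Z'+b\,\Xi$, where $\Xi$ is a standard Gaussian vector independent of $Z'$, and $b>0$ is a small constant. Put
$$
a(x,z)=\big|\mathbb Ee^{\mathrm ix\psi(z+b\xi)}\big|.
$$
For $\varepsilon\in(0,1)$, let $\phi=\psi'/(\psi'^2+\varepsilon^2)$, so that $1=\phi\psi'+\varepsilon^2/(\psi'^2+\varepsilon^2)$. Both $\phi$ and $\phi'$ are $O(\varepsilon^{-2})$. Integrate the first term by parts in $\xi$, and bound the second by Assumption 1. This gives
$$
\mathbb E\,a(x,Z_0')\le\frac C{|x|\varepsilon^2}+C\varepsilon^c .
$$
Taking $\varepsilon=|x|^{-1/3}$ shows that $\mathbb Ea(x,Z'_0)^2$ decays polynomially in $|x|$.

Furthermore, $\mathbb Ea(x,Z_0')^2$ is the characteristic function of $\psi(Z_0'+b\xi)-\psi(Z_0'+b\xi')$, where $\xi'$ is an independent copy of $\xi$. This variable is bounded and has no atoms. Its characteristic function is therefore less than $1$ for $x\ne0$, and at most $1-cx^2$ near zero. Combining these facts,
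$$
\mathbb Ea(x,Z_0')^2\le(1+x^2)^{-c}\qquad\text{for all }x.
$$

**Step 2: Fourier decay.** Let $\hat p(z)=\mathbb Ee^{\mathrm i\langle z,X\rangle}$. Condition on $Z'$ and apply the Gaussian Hölder inequality with a constant $p\ge2$. Since $a\le1$, we obtain
$$
|\hat p(z)|\le\mathbb E\prod_ja(z_j,Z_j')\le\prod_j(1+z_j^2)^{-c}.
$$
On the cone $\|z\|_\infty\le\epsilon\|z\|$, concavity of the logarithm bounds the product by $(1+\epsilon^2\|z\|^2)^{-c/\epsilon^2}$. Fix $\epsilon$ so small that this is at most $C(1+\|z\|)^{-100}$, and take $\rho_0\le(\epsilon/2)^4$.

If $\operatorname{IPR}(z)<\rho_0$ and $\|z\|$ is large, the unit ball about $z$ lies in the cone. By (6.1), all directional derivatives of $\hat p$ are bounded. The Landau–Kolmogorov inequality of order $40$ now gives, for unit $v$ and $k\le20$,
$$
|D^k\hat p(z)[v,\dots,v]|\le C(1+\|z\|)^{-50}\qquad\text{whenever }\operatorname{IPR}(z)<\rho_0.\tag{A.4}
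$$
The case $k=0$ bounds the density of $S$ by Fourier inversion. Next,
$$
\mathbb E|S|=\frac2\pi\int_0^\infty\frac{1-\hat p(tw)}{t^2}\,dt.\tag{A.5}
$$
By (A.4), and since $D\hat p(0)=0$, we may differentiate under the integral twenty times, with uniform bounds. This proves part 1.

**Step 3: The expansion.** Multiply (A.3) by $\mathrm iw_{k_0}$ and sum over $k_0$. Cumulants of odd order vanish by sign symmetry. The bound (A.2) is shift invariant and summable over $k_1,\dots,k_5$. By Hölder's inequality, the last term is thus $O(|t|^5\|w\|_6^6)$. Therefore
$$
\varphi'(t)=\big(-s^2t+K(w)t^3/6\big)\varphi(t)+O(Q^{3/2}|t|^5).
$$
Since $|K(w)|\le CQ$, the function
$$
\varphi_0(t)=e^{-s^2t^2/2}\big(1+K(w)t^4/24\big)
$$
satisfies the same relation, with the same initial value.

Put $t_*=Q^{-1/20}$. After decreasing $\rho_0$, the coefficient $-s^2t+K(w)t^3/6$ is nonpositive on $[0,t_*]$. Hence $|\varphi-\varphi_0|\le CQ^{3/2}t^6$ on this interval. Beyond $t_*$, both functions are $O(t^{-50})$. It follows that
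$$
\int_0^\infty\frac{|\varphi-\varphi_0|}{t^2}\,dt\le CQ^{3/2}t_*^5+Ct_*^{-51}\le CQ^{5/4}.
$$
Replacing $\varphi$ by $\varphi_0$ in (A.5) gives exactly $\lambda s-\lambda K(w)/(24s^3)$. This proves part 2. ∎
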